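# The Asymptotic Price of Non-Additive Capacities for Hub Traffic in Directed Networks Is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a multi-band optical network, the demands crossing an arc must be packed, without splitting, into subbands of equal capacity $C$. We ask how many subbands each arc of a directed network needs when a fractional design is turned into an unsplittable routing. Suppose that all demands have a common origin or a common destination. Then routing alone and packing alone each lose an asymptotic factor of 1. We prove that together they lose exactly $3/2$, and exactly $\rho_r=(r+2)/(r+1)$ if no demand exceeds $C/r$, for an integer $r\ge1$.

A fractional design $y$ that satisfies two Min Set inequalities per arc can be rounded in polynomial time to fewer than $\rho_r y_e+4$ subbands on every arc $e$. The factor cannot be lowered by adding every valid inequality of the arc-set polyhedra. Moreover, for every fixed $r$ and $L$, it is NP-hard to distinguish acyclic instances that fit in $L$ subbands per arc from those that need at least $\rho_rL$ on some arc. Finally, for every class of demand graphs closed under subgraphs, we determine the best rounding factor, which is $1$, $\rho_r$ or infinite.

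*Keywords:* Network design, non-additive capacities, unsplittable flow, bin packing, integrality gap, hardness of approximation.

## 1. Introduction

The capacity of a link in an optical multi-band network comes in subbands. A demand follows one path and, on each link of that path, occupies one subband. Capacities therefore do not add up: the number of subbands needed on a link is the optimum of a bin packing problem.

Benhamiche, Mahjoub, Perrot and Uchoa study this requirement in [4] for one layer. In [5] they study it for the *Capacitated Multi-Layer Network Design with Unsplittable demands* (CMLND-U) problem. They strengthen the linear relaxation with *Min Set* inequalities, which come from the packing problem on a single arc. This raises a question. *If a fractional solution satisfies everything that the single arcs can tell us, how many more subbands does an actual routing need?* The real instances of [5] come from a backhaul network, which suggests looking first at traffic collected by one hub or a few hubs.

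For hub traffic, each half of the question has a classical answer. With additive capacities, Dinitz, Garg and Goemans [8] show that one extra demand per arc suffices. Their theorem has recently been extended to transshipments [7] and, with a larger constant, to nearly cost-preserving rounding [14]. On a single arc, bin packing has an asymptotic approximation scheme [11], and even a logarithmic additive error is achievable [12]. A recent preprint [16] shows that a constant additive error is NP-hard to achieve. These results suggest that $(1+\varepsilon)y_e+O_\varepsilon(1)$ subbands should be enough on an arc of fractional capacity $y_e$.

To our knowledge, the combined question has not been studied, although some bounds can be read off known results. For hub traffic, [8] followed by First Fit [13] gives the factor $2$, or $1+1/r$ when no demand exceeds $C/r$. Running [8] on the harmonic weights of Lee and Lee [15] gives factors approaching $1.691\ldots$. Randomized rounding [17] has an error that grows with the network.

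On the negative side, Chuzhoy, Guruswami, Khanna and Talwar [6] prove unbounded integrality gaps and hardness for directed routing with many origin-destination pairs. Shepherd and Vetta [19] obtain hardness for a single destination by using nearly equal demand values as priorities. Their instances have arcs that are too small for some demands, and the obstruction disappears when capacities are slightly enlarged.

### Our contribution

We show that the expected answer is false and we find the right one. Let $r\ge1$ be an integer such that no demand exceeds $C/r$, and put
$$\rho_r=\frac{r+2}{r+1}.$$

- With $h$ hubs, fewer than $\rho_ry_e+4h$ subbands on each arc suffice, provided that the fractional design satisfies two explicit Min Set inequalities per arc (Theorem 1).
- For every $L$, there is an acyclic one-hub instance in which $y_e=L$ is feasible for the complete arc-set polyhedra, while every routing needs at least $\rho_rL$ subbands on some arc (Theorem 2).
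- The same gap is NP-hard to decide for every fixed $r$ and $L$ (Theorem 3). The familiar $3/2$ barrier of bin packing concerns two bins against three. Ours holds for arbitrarily many subbands.
- For classes of demand graphs closed under subgraphs, the best factor is $1$, $\rho_r$ or $\infty$, and we say which (Theorem 4).

The main new ingredient is a reduction from disjoint paths with many pairs to routing with a single destination. As in [19], demand values act as priorities. Here, however, only a small fraction of the demands can be made to respect their priorities, and every arc has spare room. We overcome this by encoding a coordinatewise order in the linear order of the demand values.

Section 2 gives the model and its relaxations. Section 3 presents the rounding algorithm, Section 4 the lower bounds, and Section 5 the classification. Section 6 discusses limitations and open questions. The longer proofs are in the appendices.

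## 2. Routing with non-additive capacities

### 2.1. Definitions and notations

We write $[n]=\{1,\dots,n\}$ and scale so that $C=1$. An *instance* consists of a digraph $G=(V,A)$ and a set $K$ of demands. Demand $k$ has an origin $o_k$, a destination $d_k\neq o_k$ reachable from $o_k$, and a rational value $0<D^k\le 1/r$. The case $r=1$ is unrestricted. For $S\subseteq K$, let $BP(S)$ be the least number of subbands into which $S$ can be packed.

**Definition 1.** *A routing assigns an $o_k$–$d_k$ path to every demand $k$. If $K_e$ is the set of demands whose path contains $e$, the routing needs $BP(K_e)$ subbands on $e$. We denote by $OPT$ the minimum of $\max_e BP(K_e)$ over all routings.*

A *star* is a set of demands with a common origin or a common destination. An instance *has $h$ hubs* if $K$ can be partitioned into at most $h$ stars. A smallest such partition is found by a bipartite vertex cover computation.

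The number $OPT$ has a direct meaning in the two-layer model of [5]. There, subbands $w\in W$ are installed on the arcs $e$ of a complete virtual layer $G_1$, and the demands are routed on the installed pairs $(e,w)$. Each installed pair receives a path in the physical layer $G_2$. Paths with the same $w$ must be arc-disjoint.

**Proposition 1.** *If $G_1$ and $G_2$ have the same nodes, the least $|W|$ for which the two-layer instance is feasible is the value $OPT$ of $(G_2,K)$.*

*Proof.* A routing in $G_2$ with $OPT$ subbands per arc is a two-layer solution in which every installed pair has a one-arc physical path.

Conversely, a two-layer solution gives each demand a walk in $G_2$, which we shorten to a path. An arc of $G_2$ lies on the paths of at most $|W|$ installed pairs. Each of these pairs carries a total value of at most 1, so the demands on the arc fit in $|W|$ subbands. □

### 2.2. Linear relaxations

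We use the aggregated variables $x^k_e=\sum_w x^k_{ew}$ and $y_e=\sum_w y_{ew}$ of [4, 5], and write $x_e(S)=\sum_{k\in S}x^k_e$. A *fractional design* is a pair $(x,y)$ such that
$$\sum_{e\in\delta^+(T)}x^k_e\ge1,\qquad \forall k\in K,\ \forall T\subset V,\ o_k\in T,\ d_k\notin T,\tag{1}$$
$$\sum_{k\in K}D^kx^k_e\le y_e,\qquad\forall e\in A,\tag{2}$$
$$0\le x^k_e\le1,\qquad\forall k\in K,\ \forall e\in A.\tag{3}$$

Let $\chi^S$ denote the incidence vector of $S$. The non-additive *arc-set polyhedron* of [4], whose additive counterpart is studied in [3], is
$$P_K=\operatorname{conv}\{(\chi^S,t): S\subseteq K,\ t\in\mathbb Z,\ t\ge BP(S)\}.$$

**Definition 2.** *A fractional design is arc-exact if $(x_e,y_e)\in P_K$ for every $e\in A$.*

For an integer $j\ge1$, a subband holds at most $j$ demands larger than $1/(j+1)$. Hence every arc-exact design satisfies
$$x_e\big(\{k: D^k>\tfrac1{j+1}\}\big)\le j\,y_e,\qquad\forall e\in A.\tag{4}$$
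In the terminology of [4, 5], this is a Min Set I inequality for $j=1$ and a Min Set II inequality for $j\ge2$, with constant term zero.

When rounding, we may assume that each $x^k$ is a unit $o_k$–$d_k$ flow. Indeed, by (1) it dominates such a flow, and decreasing $x$ preserves (2), (4) and membership in $P_K$. We also delete the arcs with $y_e=0$, so rounding never opens a new link.

## 3. A rounding algorithm for hub traffic

We use two known facts about a star $S$. Both routings can be computed in polynomial time.

**(R1)** $S$ has a routing with at most $\lceil x_e(S)\rceil$ demands on each arc $e$. This is the integrality of single-commodity flows, applied to $\sum_{k\in S}x^k$.

**(R2)** $S$ has a routing whose total value on each arc $e$ is at most $\sum_{k\in S}D^kx^k_e+\max_{k\in S}D^k$. This is the theorem of Dinitz, Garg and Goemans [8].

Put $g=1/(r+2)$ and $\theta=(1-g)/r$, so that $1/(r+1)<\theta<1/r$. We divide the demands by value into four classes:
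$$\text{1: }(\theta,\tfrac1r],\qquad\text{2: }(\tfrac1{r+1},\theta],\qquad\text{3: }(g,\tfrac1{r+1}],\qquad\text{4: }(0,g].$$

> **Algorithm 1: Rounding for $h$ hubs**
>
> **Data:** a fractional design and a partition of $K$ into at most $h$ stars.
> **Result:** a routing, and a packing on every arc.
>
> 1. In each star, route each of classes 1, 2 and 3 by (R1), and class 4 by (R2).
> 2. On each arc, pack classes 1, 2 and 3 separately, with $r$, $r$ and $r+1$ demands per subband. The last subband of a class may hold fewer.
> 3. Reserve a *compartment* of size $g$ in each subband of class 2.
> 4. Pack class 4 by First Fit, trying first the compartments and then new subbands.

**Theorem 1.** *Consider an instance with $h$ hubs and values at most $1/r$. Let $(x,y)$ be a fractional design that satisfies (4) for $j=r$ and $j=r+1$. Then Algorithm 1 runs in polynomial time and uses fewer than $\rho_ry_e+4h$ subbands on every arc $e$.*

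*Proof.* See Appendix A. □

**Corollary 1.** *With $h$ hubs and values at most $1/r$, one can find in polynomial time a routing and packings that use fewer than $\rho_r\,OPT+4h$ subbands on every arc.*

*Proof.* Minimize $\max_ey_e$ subject to (1)–(3) and to (4) for $j\in\{r,r+1\}$. This linear program is solvable in polynomial time and has value at most $OPT$. Apply Theorem 1. □

## 4. Lower bounds

The following example shows where the loss comes from.

**Example 1.** *Let $\varepsilon>0$ be small. Then $L$ demands of value $\frac12+\varepsilon$ and $L$ demands of value $\frac12-\varepsilon$ fill exactly $L$ subbands. If the former are replaced by demands of value $\frac12+2\varepsilon$, then $\lceil 3L/2\rceil$ subbands are needed.*

Demands with a common destination can exchange their routes wherever they meet, and the example shows that such exchanges can be costly. We build a network in which a routing that beats $\rho_r$ must, somewhere, avoid exchanges for many demands. It must then solve a routing problem with many destinations.

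### 4.1. From many destinations to one

**Definition 3.** *A switch with $m$ colors is an acyclic digraph $\Gamma$, a nonempty set $U$ of lanes, distinct nodes $s_u,t_u$ for $u\in U$, and a map $c:U\to[m]$, such that*

*(i) each input $s_u$ has no entering arc and exactly one leaving arc, and each output $t_u$ has no leaving arc;*

*(ii) $t_u$ is reachable from $s_u$, and if $t_{u'}$ is reachable from $s_u$ with $u'\ne u$, then $c(u')\neq c(u)$.*

The switch is *fractionally routable* if there are unit $s_u$–$t_u$ flows $f^u$ with $\sum_uf^u_e\le1$ on every arc. It is *routable* if these flows can be chosen to be paths. It is *$(\kappa,\eta)$-congested* if, whenever one chooses an $s_u$–$t_u$ path for each of at least $\eta|U|$ lanes, some arc lies on at least $\kappa$ of the chosen paths.

**Proposition 2.** *Let $r,L\ge1$ be integers, and put $\kappa=2rL$ and $\eta=1/(8(r+1)L)$. From a switch with $m$ colors one can construct an acyclic instance with a common destination and values in $(\frac1{r+2},\frac1r]$ such that*

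*(i) if the switch is routable, then $OPT\le L$;*

*(ii) if it is fractionally routable, there is an arc-exact design with $y_e=L$ for all $e$;*

*(iii) if it is $(\kappa,\eta)$-congested, then $OPT\ge\rho_rL$.*

*For fixed $r,L,m$, the construction takes polynomial time and the values belong to a fixed finite set.*

*Proof.* See Appendix B. □

### 4.2. Construction of switches

Congested instances of disjoint paths are known from [6]. For our hardness result the number of colors must also stay bounded, so we give a separate construction. It follows the canonical-path approach of [1, 6], and uses a sparse random lift in the manner of Erdős and Hajnal [9].

**Definition 4.** *A conflict system with parameters $(\kappa,N,B)$ consists of a nonempty set $X$ of variables and a family of conflicts. A conflict is a set of $\kappa$ pairs $(v,a)\in X\times[N]$ with distinct variables $v$. Each variable occurs in at most $B$ conflicts.*

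The system is *fractionally satisfiable* if there are probability distributions $p_v$ on $[N]$ such that $\sum_{(v,a)\in F}p_v(a)\le1$ for each conflict $F$. It is *satisfiable* if each $p_v$ can be concentrated on one label. It is *$\eta$-blocked* if every assignment of labels to at least $\eta|X|/2$ variables contains all the pairs of some conflict.

**Proposition 3.** *Fix integers $\kappa\ge2$ and $N,B\ge1$, and a rational $0<\eta\le1$. There are a constant $m$ and a deterministic polynomial-time construction that turns a conflict system with parameters $(\kappa,N,B)$ into a switch with $m$ colors, such that*

*(i) if the system is satisfiable (resp. fractionally satisfiable), the switch is routable (resp. fractionally routable);*

*(ii) if the system is $\eta$-blocked, the switch is $(\kappa,\eta)$-congested.*

*Proof.* See Appendix C. □

**Example 2.** *Take $\lceil2\kappa/\eta\rceil$ variables and $N=\kappa$, and let every set of $\kappa$ pairs with distinct variables be a conflict. This system is $\eta$-blocked. It is fractionally satisfiable, with $p_v(a)=1/\kappa$.*

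### 4.3. Integrality gap

**Theorem 2.** *For all integers $r,L\ge1$, there is an acyclic instance with a common destination and values at most $1/r$ that has an arc-exact design with $y_e=L$ on every arc, and for which $OPT\ge\rho_rL$.*

*Proof.* Take $\kappa$ and $\eta$ as in Proposition 2. Apply Proposition 3 to Example 2, and then Proposition 2 to the resulting switch. □

**Remark 1.** The other inequalities of [5] do not lower the factor either. Embed the instance of Theorem 2 in complete virtual and physical layers, with all variables zero on virtual arcs outside $A$. Install $L+1$ subbands on each arc of $A$, and route each of them on the corresponding physical arc.

On each arc, $x_e$ is a convex combination of sets packed in $L$ subbands (see Appendix B). Let $x^k_{ew}$ be the same combination of these packings. The resulting point satisfies the linear relaxation of [5]. It also satisfies all clique, Min Set I and Min Set II inequalities, since these hold for each packing.

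Now let $K^+(T)$ be the set of demands going from $T$ to $V\setminus T$, let $D(K^+(T))$ be their total value, and partition $\delta^+(T)$ into $F$ and $\overline F$. The flow-cutset inequality, which is the capacitated cutset inequality when $\overline F=\emptyset$, reads
$$\sum_{e\in F}y_e+\sum_{e\in\overline F}x_e(K^+(T))\ge\lceil D(K^+(T))\rceil .$$
If $F\cap A=\emptyset$, the left side is at least $|K^+(T)|$ by (1). Otherwise it is at least $D(K^+(T))+1$, by (1), (2) and the spare subband. So the inequality holds in both cases.

### 4.4. Hardness of approximation

We use the following standard consequence of the PCP theorem [2] and parallel repetition [18]. The degree conditions come from [10].

**Label Cover.** *For every $\delta>0$ there are constants $N$ and $B_0$ for which the following problem is NP-hard. The input is a bipartite graph $(X\cup Y,E)$ of maximum degree at most $B_0$, in which all nodes of $X$ have the same positive degree, and maps $\psi_{vw}:[N]\to[N]$ for $vw\in E$. A labeling $a$ satisfies the edge $vw$, with $v\in X$, if $\psi_{vw}(a(v))=a(w)$. One must distinguish the case where some labeling satisfies all edges from the case where every labeling satisfies less than a fraction $\delta$ of them.*

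**Theorem 3.** *Fix integers $r,L\ge1$. For acyclic instances with a common destination and values at most $1/r$, it is NP-hard to distinguish $OPT\le L$ from $OPT\ge\rho_rL$. This holds with values taken from a finite set that depends only on $r$ and $L$.*

*Proof.* Take $\kappa$ and $\eta$ as in Proposition 2, and a Label Cover instance with $\delta=\eta/(2\kappa)$. The variables are the nodes of $X$. The set $\{(v_1,a_1),\dots,(v_\kappa,a_\kappa)\}$ is a conflict when the $v_j$ are distinct neighbors of some $w\in Y$ and the labels $\psi_{v_jw}(a_j)$ are pairwise distinct. Each variable occurs in a bounded number of conflicts.

A labeling that satisfies all edges contains at most one pair of each conflict. In that case the system is satisfiable.

Now suppose that a labeling of $X'\subseteq X$, with $|X'|\ge\eta|X|/2$, contains no conflict. For each $w\in Y$, the labels of its neighbors in $X'$ have fewer than $\kappa$ distinct images. Give $w$ a most frequent image, and label all other nodes arbitrarily. This satisfies at least a fraction $1/\kappa$ of the edges meeting $X'$, hence at least a fraction $\delta$ of all edges. So, in the second case of Label Cover, the system is $\eta$-blocked.

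Propositions 3 and 2 complete the reduction. □

Thus, unless P = NP, no polynomial-time algorithm for one hub in digraphs guarantees $\rho\,OPT+o(OPT)$ subbands per arc with $\rho<\rho_r$. For one hub, the bounds of Corollary 1 and Theorem 3 differ by at most three subbands, for every $L$.

## 5. Other traffic patterns

The lower bounds need both many origins and many distinct values, as the next proposition shows. Its first part uses the linear grouping of [11].

**Proposition 4.** *Let $(x,y)$ be an arc-exact design.*

*(i) If there are $p$ origin-destination pairs and $1/\varepsilon\ge2$ is an integer, some routing has $BP(K_e)\le(1+4\varepsilon)y_e+4p/\varepsilon^2$ for all $e$.*

*(ii) If there are $h$ hubs and $\mu$ distinct values, some routing has $BP(K_e)\le y_e+h\mu$ for all $e$.*

*Proof.* See Appendix D. □

The *demand graph* of an instance is the digraph formed by the distinct pairs $(o_k,d_k)$. Let $\mathcal H$ be a class of digraphs that is closed under isomorphism and subgraphs, and has a member with at least one arc.

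Call $\rho$ *achievable* if there is a constant $\Delta$ with the following property. For every instance with demand graph in $\mathcal H$ and values at most $1/r$, and for every arc-exact design $(x,y)$, some routing has $BP(K_e)\le\rho y_e+\Delta$ on all arcs. Let $\rho_r(\mathcal H)$ be the infimum of the achievable numbers.

**Theorem 4.** *For every such class $\mathcal H$ and every integer $r\ge1$,*

*(i) $\rho_r(\mathcal H)=1$ if the members of $\mathcal H$ have a bounded number of arcs;*

*(ii) $\rho_r(\mathcal H)=\frac{r+2}{r+1}$ if the number of arcs is unbounded but the size of matchings is bounded;*

*(iii) $\rho_r(\mathcal H)=\infty$ if the size of matchings is unbounded.*

*Proof.* (i) The upper bound is Proposition 4(i). The lower bound is given by a single arc carrying $rL$ demands of value $1/r$, with $L\to\infty$.

(ii) Suppose that matchings have at most $\nu$ arcs. The ends of a maximal matching meet all arcs, so every instance has $4\nu$ hubs, and Theorem 1 gives the upper bound. Since the number of arcs is unbounded, $\mathcal H$ contains arbitrarily large in-stars or arbitrarily large out-stars. Theorem 2 with $L\to\infty$ gives the lower bound, after reversing all arcs and demands if necessary.

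(iii) This is the known gap for directed routing (see [6]), and it also follows from Section 4.2. Apply Proposition 3 to Example 2 with $\eta=1$, and give each lane $u$ a demand of value $1/r$ from $s_u$ to $t_u$. The demand graph is a matching. The flows $f^u$, with $y_e=1$ on all arcs, form an arc-exact design. Yet $OPT\ge\kappa/r$, and $\kappa$ is arbitrary. □

## 6. Concluding remarks

For hub traffic in directed networks, routing and packing together lose the asymptotic factor $(r+2)/(r+1)$. Two Min Set inequalities per arc are enough to attain it. No further arc-set inequality improves it, and neither does any polynomial-time algorithm unless P = NP.

These results have three limitations. First, they bound the number of subbands arc by arc, and do not determine the integrality gap for the total installation cost. Second, the instances of Section 4 are very large and have many nearly equal values, so they say nothing against the practical usefulness of further cuts. Third, they are acyclic. The upper bounds apply to the bidirected physical layers of [5], and Theorem 2 applies to the virtual layer through Remark 1, but Theorem 3 does not cover networks in which every link offers $L$ subbands in both directions. We do not know the best factor in that case, nor in planar digraphs.

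## References

[1] M. Andrews and L. Zhang. Hardness of the undirected congestion minimization problem. *SIAM Journal on Computing*, 37(1):112–131, 2007.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[3] A. Atamtürk and D. Rajan. On splittable and unsplittable flow capacitated network design arc-set polyhedra. *Mathematical Programming*, 92(2):315–333, 2002.

[4] A. Benhamiche, A. R. Mahjoub, N. Perrot, and E. Uchoa. Unsplittable non-additive capacitated network design using set functions polyhedra. *Computers & Operations Research*, 66:105–115, 2016.

[5] A. Benhamiche, A. R. Mahjoub, N. Perrot, and E. Uchoa. Polyhedral study for the capacitated multi-layer network design with unsplittable demands. Cahier du LAMSADE 390, 2019. Journal version in *Discrete Optimization*, 35:100555, 2020.

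[6] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar. Hardness of routing with congestion in directed graphs. In *Proceedings of STOC*, 2007.

[7] S. Debgupta, S. Morell, and M. Skutella. Unsplittable transshipments. arXiv:2602.07230, 2026.

[8] Y. Dinitz, N. Garg, and M. X. Goemans. On the single-source unsplittable flow problem. *Combinatorica*, 19(1):17–41, 1999.

[9] P. Erdős and A. Hajnal. On chromatic number of graphs and set-systems. *Acta Mathematica Academiae Scientiarum Hungaricae*, 17:61–99, 1966.

[10] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[11] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4):349–355, 1981.

[12] R. Hoberg and T. Rothvoss. A logarithmic additive integrality gap for bin packing. In *Proceedings of SODA*, 2017.

[13] D. S. Johnson, A. Demers, J. D. Ullman, M. R. Garey, and R. L. Graham. Worst-case performance bounds for simple one-dimensional packing algorithms. *SIAM Journal on Computing*, 3(4):299–325, 1974.

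[14] N. Kumar and C. Swamy. Single-source minimum-cost unsplittable flow in general directed graphs. arXiv:2612.31717, 2026.

[15] C. C. Lee and D. T. Lee. A simple on-line bin-packing algorithm. *Journal of the ACM*, 32(3):562–572, 1985.

[16] OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, 2026.

[17] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4):365–374, 1987.

[18] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[19] F. B. Shepherd and A. Vetta. The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems. *Theory of Computing*, 13(20):1–25, 2017.

# Appendices

## Appendix A. Proof of Theorem 1

The algorithm is polynomial by (R1) and (R2). The compartments exist because $r\theta=1-g$.

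Fix an arc $e$ and write $\rho=\rho_r$. Let $\bar n_i=\sum x^k_e$ and $\bar v_i=\sum D^kx^k_e$, where the sums run over class $i$. Let $b_i$ be the number of subbands opened on $e$ for class $i$.

For $i\le3$, (R1) puts $n_i<\bar n_i+h$ demands of class $i$ on $e$. For every integer $j\ge1$ we have $\lceil n_i/j\rceil\le(n_i+j-1)/j<\bar n_i/j+h$. Hence
$$b_1<\frac{\bar n_1}r+h,\qquad b_2<\frac{\bar n_2}r+h,\qquad b_3<\frac{\bar n_3}{r+1}+h.\tag{A.1}$$

*Case 1: $b_4=0$.* Inequalities (4) give $\bar n_1+\bar n_2\le ry_e$ and $\bar n_1+\bar n_2+\bar n_3\le(r+1)y_e$. By (A.1),
$$b_1+b_2+b_3<\frac{\bar n_1+\bar n_2+\bar n_3}{r+1}+\frac{\bar n_1+\bar n_2}{r(r+1)}+3h\le\rho y_e+3h.$$

*Case 2: $b_4\ge1$.* Put $\sigma=1/(2r+2)$. Then
$$\rho(1-g)=1,\qquad\rho\theta=\frac1r,\qquad\rho g=\frac1{r+1}=2\sigma,\qquad\frac\rho{r+1}=\frac1r\Big(1-\frac1{(r+1)^2}\Big)\ge\frac{1-\sigma}r.$$
Since $\bar v_1\ge\theta\bar n_1$, $\bar v_2\ge\bar n_2/(r+1)$ and $\bar v_3\ge g\bar n_3$, (A.1) yields
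$$b_1<\rho\bar v_1+h,\qquad(1-\sigma)b_2<\rho\bar v_2+(1-\sigma)h,\qquad b_3<\rho\bar v_3+h.\tag{A.2}$$

By (R2), the total value $v_4$ of class 4 on $e$ satisfies $\rho v_4\le\rho\bar v_4+2\sigma h$. Each of the first $b_4-1$ new subbands holds more than $1-g$, since it refused a demand of value at most $g$. We claim that
$$b_2+b_4<\rho(\bar v_2+\bar v_4)+2h.\tag{A.3}$$

If $b_2=0$, then $b_4-1<\rho v_4$, and (A.3) follows from $1+2\sigma h\le2h$.

If $b_2\ge1$, consider the $b_2$ compartments together with the last new subband. None of these containers is empty, because an empty compartment accepts any demand of class 4. Any two of them hold more than $g$ in total, because a demand in the later one did not fit in the earlier one. Together they therefore hold more than $(b_2+1)g/2$. Thus
$$b_4-1+\sigma(b_2+1)<\rho v_4\le\rho\bar v_4+2\sigma h.$$
Adding the middle inequality of (A.2) gives
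$$b_2+b_4<\rho(\bar v_2+\bar v_4)+h+1+\sigma(h-1),$$
which implies (A.3).

Finally, (A.2), (A.3) and (2) give $\sum_ib_i<\rho\sum_i\bar v_i+4h\le\rho y_e+4h$. □

## Appendix B. Proof of Proposition 2

Put $\gamma=1/((r+1)L)=8\eta$ and $\ell=(3m/\gamma)^2$, which is an integer.

List the nonempty words of length at most $\ell$ over $[m]$ in lexicographic order, where a word comes before its extensions. Give them the weights $\omega=1,2,4,\dots$ in this order. Let $Q$ be twice the largest weight. The next lemma turns a single comparison of numbers into $\ell$ comparisons of colors.

**Lemma 1.** *Let $\alpha,\alpha'\in[m]^\ell$. If*
$$\sum_{i=1}^\ell\big(\omega(\alpha'_1\cdots\alpha'_{i-1}\alpha'_i)-\omega(\alpha'_1\cdots\alpha'_{i-1}\alpha_i)\big)\ge0,\tag{B.1}$$
*then $\alpha'_i\ge\alpha_i$ for all $i$.*

*Proof.* Suppose that $\alpha_i>\alpha'_i$. The word $\alpha'_1\cdots\alpha'_{i-1}\alpha_i$ comes after every prefix of $\alpha'$. Since the weights are distinct powers of 2, its weight exceeds the total weight of these prefixes. The sum in (B.1) is then negative. □

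*The network.* Create a node $[i,\mathbf u,q]$ for all $0\le i\le\ell$, $\mathbf u\in U^\ell$ and $q\in[Q]$. Each level $i$ has $n=Q|U|^\ell$ nodes.

Stage $i\in[\ell]$ joins level $i-1$ to level $i$. It has one copy of $\Gamma$ for each choice of the coordinates $(u_j)_{j\ne i}$ and each integer $\lambda$ with $-Q<\lambda\le Q$. In this copy, for every lane $u_i\in U$, put
$$q=\lambda+\omega\big(c(u_1)\cdots c(u_i)\big).\tag{B.2}$$
If $q\in[Q]$, identify $s_{u_i}$ with $[i-1,\mathbf u,q]$ and $t_{u_i}$ with $[i,\mathbf u,q]$. Otherwise leave these two nodes unattached.

Given $i$, $\mathbf u$ and $q$, equation (B.2) determines an admissible $\lambda$. So $[i-1,\mathbf u,q]$ and $[i,\mathbf u,q]$ are the input and output of lane $u_i$ in exactly one copy of stage $i$. Each stage has $2n/|U|$ copies.

Finally, add a hub, and an *exit arc* from every node of level $\ell$ to the hub. The digraph is acyclic.

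*The demands.* All demands go to the hub. Put $\varepsilon_q=(r^2+1)^{q-Q}/(r+2)^3$. For each pair $(\mathbf u,q)$, create

- a *bundle* of $rL$ *travelers*, with origin $[0,\mathbf u,q]$ and value $\frac1{r+1}+\varepsilon_q$;
- $L$ *guards*, with origin $[\ell,\mathbf u,q]$ and value $\frac1{r+1}-r\varepsilon_q$.

All values lie in $(\frac1{r+2},\frac1r]$. The numbers $\ell$ and $Q$ depend only on $r$, $L$ and $m$, which proves the last assertion of the proposition.

*Proof of (i) and (ii).* Send each traveler of bundle $(\mathbf u,q)$ through the nodes $[i,\mathbf u,q]$, using the flow $f^{u_i}$ in stage $i$. Each exit arc then carries one bundle and the corresponding guards. They fill exactly $L$ subbands, each with $r$ travelers and one guard.

In a copy of $\Gamma$, each lane $u$ carries at most one bundle, and a bundle fits in $L$ subbands. On an arc $e$ of this copy we have $\sum_uf^u_e\le1$. So $x_e$ is a convex combination of the zero vector and incidence vectors of bundles, and $(x_e,L)\in P_K$. This proves (ii). If the $f^u$ are paths, the same construction is a routing with at most $L$ subbands per arc, which proves (i).

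*Proof of (iii).* Suppose that some routing needs at most $L'$ subbands on every arc, for an integer $L'<\rho_rL$. Then $(r+1)L'\le(r+2)L-1$, that is, $L'\le(\rho_r-\gamma)L$. A subband holds at most $r$ travelers, so
$$\text{every arc carries fewer than }\kappa=2rL\text{ travelers.}\tag{B.3}$$

Let $R=nrL$ be the number of travelers. A traveler that starts at $[0,\mathbf u,q]$ and reaches level $\ell$ at $[\ell,\mathbf u',q']$ is *good* if $q'\ge q$, and *bad* otherwise.

**Lemma 2.** *At least $\gamma R$ travelers are good.*

*Proof.* Consider the exit arc of $[\ell,\mathbf u',q']$. It carries the $L$ guards of that node and no other guard. Every demand on it has value at least $\frac1{r+1}-r\varepsilon_{q'}$. A bad traveler and $r$ other demands on this arc therefore have a total value of at least
$$1+(r^2+1)\varepsilon_{q'}-r^2\varepsilon_{q'}>1.$$

Give weight $1/r$ to bad travelers, $1/(r+1)$ to guards, and 0 to good travelers. A subband of an exit arc that contains a bad traveler holds at most $r$ demands. Any other subband holds at most $r+1$ guards. In both cases its weight is at most 1.

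Let $R_0$ be the number of good travelers. Summing over the $n$ exit arcs gives
$$n\rho_rL-\frac{R_0}r=\frac{nL}{r+1}+\frac{R-R_0}r\le nL'\le n(\rho_r-\gamma)L.$$
Hence $R_0\ge\gamma R$. □

Only stage $i$ can change the $i$-th coordinate. So a traveler going from $[0,\mathbf u,q]$ to $[\ell,\mathbf u',q']$ enters its copy of stage $i$ in lane $u_i$ and leaves it in lane $u'_i$. At that time its first $i-1$ coordinates are already $u'_1,\dots,u'_{i-1}$.

By (B.2), $q'-q$ is thus the left side of (B.1), with $\alpha_i=c(u_i)$ and $\alpha'_i=c(u'_i)$. Lemma 1 and Definition 3(ii) show that every good traveler satisfies
$$c(u'_i)\ge c(u_i)+1\quad\text{whenever }u'_i\ne u_i.\tag{B.4}$$

**Lemma 3.** *In some stage, at least $\gamma R/2$ travelers leave in the lane in which they entered.*

*Proof.* Let $\bar c$ be the mean of $c$ on $U$, and put $\phi(\mathbf u)=\sum_i(c(u_i)-\bar c)$. For a uniformly random $\mathbf u$, this is a sum of $\ell$ independent centered variables, each of variance at most $m^2/4$. Hence the mean of $|\phi|$ is at most $m\sqrt\ell/2$.

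By (B.4), a good traveler has $u'_i\neq u_i$ in at most $\phi(\mathbf u')-\phi(\mathbf u)\le|\phi(\mathbf u')|+|\phi(\mathbf u)|$ stages. Exactly $rL$ travelers start at each node of level 0. By (B.3), at most $2rL$ pass through each node of level $\ell$. The total number of lane changes made by good travelers is therefore at most
$$3rL\cdot n\cdot\frac{m\sqrt\ell}2=\frac{\gamma R}2\,\ell.$$
In some stage, at most $\gamma R/2$ good travelers change lane. The claim follows from Lemma 2. □

Consider the stage and the travelers given by Lemma 3. An input has only one leaving arc, so by (B.3) these travelers use at least $\gamma R/(4rL)=\gamma n/4$ distinct inputs. The stage has $2n/|U|$ copies. In one of them, at least $\gamma|U|/8=\eta|U|$ lanes $u$ are thus crossed from $s_u$ to $t_u$ by a traveler.

Choose one such traveler for each of these lanes. The switch is $(\kappa,\eta)$-congested, so $\kappa$ of them share an arc. This contradicts (B.3). □

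## Appendix C. Proof of Proposition 3

Put $M=\kappa B$, $\beta=\eta/(4N)$ and $J=\lceil\kappa(2/\beta)^{\kappa+1}\rceil$. Call the elements of $[MJ]$ *times*, and split them into $M$ *blocks* of $J$ times each.

**Lemma 4.** *There are an integer $n$ and permutations $\pi_{\tau,j}$ of $[n]$, for $\tau\in[MJ]$ and $j\in[\kappa]$, with the following properties.*

*(a) For every block and all $Z_1,\dots,Z_\kappa\subseteq[n]$ of size at least $\beta n$, there are a time $\tau$ in the block and $z\in[n]$ such that $\pi_{\tau,j}(z)\in Z_j$ for all $j$.*

*(b) At most $\beta n$ elements of $[n]$ are exceptional, that is, fixed by some product*
$$\big(\pi_{\tau_s,j'_s}\pi_{\tau_s,j_s}^{-1}\big)\cdots\big(\pi_{\tau_1,j'_1}\pi_{\tau_1,j_1}^{-1}\big)$$
*with $s\ge1$, $\tau_1<\dots<\tau_s$, and $j_i\neq j'_i$ for all $i$.*

*Proof.* Choose the permutations independently and uniformly at random.

For (a), fix the sets $Z_j$ and a time $\tau$. Reveal the values $\pi_{\tau,j}(z)$ for $z=1,\dots,\lceil\beta n/2\rceil$ in turn. Before each step, at least $\beta n/2$ elements of each $Z_j$ are still unused by $\pi_{\tau,j}$. So each step succeeds with conditional probability at least $(\beta/2)^\kappa$. All $J$ times of a block fail with probability at most
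$$\exp\big(-J(\beta/2)^{\kappa+1}n\big)\le\exp(-\kappa n).$$
By the union bound, (a) fails with probability at most $M2^{\kappa n}\exp(-\kappa n)$.

For (b), there are at most $\kappa^{2MJ}$ products. Each is a uniformly random permutation, because its leftmost factor is independent of the others. Each therefore has one fixed point on average. By Markov's inequality, (b) fails with probability at most $\kappa^{2MJ}/(\beta n)$.

Both probabilities tend to 0 as $n$ grows. □

These permutations depend only on $\kappa$, $N$, $B$ and $\eta$. They are fixed once and for all, so the construction below is deterministic and polynomial.

*The switch.* A conflict shares a variable with at most $\kappa(B-1)$ others. We can thus assign blocks to conflicts greedily, so that conflicts sharing a variable receive different blocks.

The set of lanes is $U=X\times[n]$. Lane $u$ consists of an arc $(s_u,s'_u)$, followed by $N$ internally disjoint paths from $s'_u$ to $t_u$. These paths are its *tracks*, numbered by the labels. Each track has $3MJ+2$ arcs, and its arc in position $3\tau$ is its *gate at time $\tau$*.

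Fix an order of the pairs in each conflict. For each conflict $\{(v_1,a_1),\dots,(v_\kappa,a_\kappa)\}$, each time $\tau$ of its block and each $z\in[n]$, merge into one arc the following $\kappa$ gates:
$$\text{the gate at time }\tau\text{ of track }a_j\text{ of lane }(v_j,\pi_{\tau,j}(z)),\qquad j\in[\kappa].$$

At each time, a lane takes part in at most one merge, and a merge involves $\kappa$ distinct lanes. Only arcs in the same position are merged, so the digraph is acyclic. A path can pass from one track to another only at a merged gate, and it then changes lane.

*The colors.* At each time, a path has at most $\kappa$ choices for its next lane. Hence an input reaches at most $\kappa^{MJ}$ outputs, including its own. Likewise, an output is reached from at most $\kappa^{MJ}$ inputs.

Join two distinct lanes when the input of one reaches the output of the other. This graph has maximum degree less than $m=2\kappa^{MJ}$. A greedy coloring with $m$ colors gives Definition 3(ii).

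*Proof of (i).* In lane $(v,z)$, send $p_v(a)$ units along track $a$. A merged gate that comes from a conflict $F$ carries $\sum_{(v,a)\in F}p_v(a)\le1$. Every other arc belongs to one lane and carries at most 1. If each $p_v$ is concentrated on one label, these flows are paths.

*Proof of (ii).* Let $U'\subseteq U$ have at least $\eta|U|$ lanes, and choose an $s_u$–$t_u$ path for each $u\in U'$.

A lane change at time $\tau$ applies some $\pi_{\tau,j'}\pi_{\tau,j}^{-1}$, with $j\ne j'$, to the second coordinate of the lane. Successive changes occur at increasing times. Consequently, if the path chosen for $(v,z)$ changes lane at all, then $z$ is exceptional. If $z$ is not exceptional, the path follows a single track.

Let $X'$ be the set of variables that have at least $\eta n/2$ lanes in $U'$. From
$$\eta|X|n\le|U'|\le|X'|n+|X|\eta n/2$$
we get $|X'|\ge\eta|X|/2$.

Let $v\in X'$. By Lemma 4(b), at least $\eta n/2-\beta n\ge\eta n/4$ of its chosen paths follow a single track. So there are a label $a(v)$ and a set $Z_v\subseteq[n]$ of size at least $\eta n/(4N)=\beta n$ such that, for each $z\in Z_v$, the path of $(v,z)$ follows track $a(v)$.

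The system is $\eta$-blocked, so some conflict has the form $\{(v_j,a(v_j)):j\in[\kappa]\}$ with all $v_j\in X'$. Apply Lemma 4(a) to its block and to $Z_{v_1},\dots,Z_{v_\kappa}$. We obtain a merged gate that lies on $\kappa$ of the chosen paths. □

## Appendix D. Proof of Proposition 4

We begin with the usual rounding of a basic solution of the pattern linear program.

**Lemma 5.** *Let $(x_e,y_e)\in P_K$, and let $S_1,\dots,S_t$ be disjoint nonempty subsets of $K$. Suppose that a list of items consists, for each $j$, of at most $\lceil x_e(S_j)\rceil$ items of size at most $\min_{k\in S_j}D^k$. Then it fits in at most $y_e+t$ subbands.*

*Proof.* A *pattern* is a vector $(|S\cap S_j|)_{j\in[t]}$, where $S\subseteq K$ fits in one subband. By the definition of $P_K$, the vector $(x_e(S_j))_j$ is a nonnegative combination of patterns whose coefficients sum to at most $y_e$.

Minimize this sum and take a basic optimal solution. It has at most $t$ positive coefficients. Rounding them up gives at most $y_e+t$ subbands, with at least $\lceil x_e(S_j)\rceil$ places for the items of each type $j$. □

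*Proof of (ii).* Partition $K$ by star and by value into at most $h\mu$ sets. Route each set by (R1), and apply Lemma 5.

*Proof of (i).* Call a demand *large* if its value exceeds $\varepsilon$. For each origin-destination pair, route the other demands by (R2).

Let $S$ be the set of large demands of one pair, and suppose that $n=|S|\ge1$. Sort $S$ by nonincreasing value. Cut it into groups $S_1,S_2,\dots$ of $s=\lceil\varepsilon^2n\rceil$ demands, the last group possibly smaller. There are at most $\varepsilon^{-2}$ groups.

For $j\ge2$, apply (R1) to $S_{j-1}$, and use $|S_j|$ of the resulting paths for the demands of $S_j$. For $S_1$, round the flow $(s/n)\sum_{k\in S}x^k$, which has the integer value $s$, to $s$ paths in the same way. Since $x_e(S)\le n$, the number of these paths on $e$ is at most
$$\lceil(s/n)x_e(S)\rceil\le\varepsilon^2x_e(S)+2.$$

Fix an arc $e$. By (2), the numbers $x_e(S)$ sum to at most $y_e/\varepsilon$ over all pairs. So the first groups put at most $\varepsilon y_e+2p$ demands on $e$, and we give each of them its own subband. By Lemma 5, the other large demands fit in $y_e+p\varepsilon^{-2}$ subbands. The large demands thus use at most
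$$\Lambda=(1+\varepsilon)y_e+p(\varepsilon^{-2}+3)$$
subbands.

The total value on $e$ is also at most $\Lambda$. Indeed, a group $S_j$ with $j\ge2$ contributes at most $\sum_{k\in S_{j-1}}D^kx^k_e+1$. The first groups contribute at most $\varepsilon y_e+2p$. The remaining demands exceed their fractional value by at most $p\varepsilon$.

Add these remaining demands by First Fit. If a new subband is opened, all subbands but the last hold more than $1-\varepsilon$. In either case, since $\varepsilon\le1/2$,
$$BP(K_e)\le\frac\Lambda{1-\varepsilon}+1\le(1+4\varepsilon)y_e+\frac{4p}{\varepsilon^2}.\qquad\square$$
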